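# How Fast Must the Head Learn? A Learning-Rate Threshold for Undoing the Slowdown of Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer network is wider than the teacher it fits, several neurons can share one teacher neuron, and gradient descent slows from a linear rate to $k^{-3}$. We show that letting the two learning rates decay with different exponents removes this slowdown, and we find the exponent at which this first happens. Let the body and the head use rates proportional to $k^{-a}$ and $k^{-b}$. If $b\le a$ and $3a<2+b$, which includes every fixed ratio, convergence is polynomial from an open set of initializations. If $3a=2+b$ and the body's constant is small, then almost every run whose loss tends to zero ends with exactly one student per teacher neuron, at rate $\exp(-ck^{(1-b)/3})$. Thus a constant head rate and a body rate $k^{-2/3}$ reach loss $\delta$ in $O(\log^3(1/\delta))$ iterations, while a fixed ratio can need $\Omega(\delta^{-1/3})$. The results hold at every width and dimension, for Gaussian inputs, nonnegative output weights, and population gradients with a vanishing random perturbation. For a single ReLU teacher the separation holds from random initialization.

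## 1. Introduction

A network can be split into a body, which computes features, and a linear head. Zeng, Bhatt and Ganesh (2026) interpret training with a faster head as descent on the Stackelberg objective, in which the head responds optimally to the body. They prove convergence rates for this scheme and ask when it outperforms a uniform learning rate. Their evidence for an advantage consists of an example, a comparison of upper bounds, and experiments.

Two questions remain. Is there a standard learning problem on which a faster head provably wins? And is it ever necessary for the two rates to decay with different exponents, as two-time-scale theory prescribes, or would a large constant ratio do as well?

We answer both for over-parameterized teacher–student regression. The obstacle there is duplication: neurons that share a teacher approach it only polynomially fast. We show that a head that is fast enough transfers all the weight to one of the duplicates. No constant ratio guarantees this.

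**Main Contributions**

- We prove that on the line $3a=2+b$, training almost surely prunes all duplicates and converges at a stretched-exponential rate (Theorem 3.3). The method uses only small, non-increasing steps fixed in advance. It has no regularizer or preconditioner.
- We prove that every smaller separation exponent fails on an open set (Theorem 3.4). For a single ReLU teacher, it fails with probability tending to one as the dimension grows.
- We identify the mechanism. At the threshold, a collapsing group of duplicates follows a gradient flow in self-similar variables, and every critical point of that flow with two or more neurons is unstable (Lemma 4.1).

### 1.1 Related Work

**Slow convergence under over-parameterization.** Zhou, Ge and Jin (2021) prove local convergence at rate $O(1/k)$ for positive teachers with absolute-value activation. Xu and Du (2023) prove matching $k^{-3}$ bounds for a single ReLU teacher with a fixed head. We borrow the residual decomposition, test functions and descent direction of the first paper. From the second we borrow the gradient exponent $2/3$ and the idea of tracking the spread of the duplicates.

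Known remedies change the algorithm or the objective. Davis, Drusvyatskiy and Jiang (2024) use long Polyak steps and obtain a local, nearly linear rate for two students and one teacher. Wang, Charisopoulos and Fazel (2026) use such steps for Gaussian mixtures. Chizat (2022) and Akiyama and Suzuki (2021) obtain linear rates with a sparsity penalty.

**Two-time-scale training.** Marion and Berthier (2023), Barboni, Peyré and Vialard (2025), and Boursier and Flammarion (2026) analyze very fast or infinitely fast heads. Closest to our conclusion, T. Wang (2026) proves pruning and linear convergence for one ReLU teacher when the students start identical and one designated student receives a favorable scale imbalance. Here all neurons follow the same rule, the teacher may have many neurons, and the result covers every initialization from which the loss tends to zero.

**Techniques.** Self-similar variables come from blow-up analysis (Giga and Kohn, 1985). We also use the gradient inequality of Łojasiewicz and Kurdyka (1998), and an invariant-cone argument of the kind that underlies saddle avoidance (Pemantle, 1990; Lee et al., 2016). Saddle-avoidance theorems do not apply directly, because the points we must avoid are global minimizers.

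## 2. Formulation

### 2.1 Network and Objective

Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$. The teacher is $h^\star(x)=\sum_{j=1}^r c_j\phi(v_j\cdot x)$, with $c_j>0$ and unit vectors $v_j$. The student has body $M=(m_1,\dots,m_n)\in\mathcal M=(\mathbb S^{d-1})^n$ and head $w\in\mathcal W=[0,\infty)^n$, where $n\ge r$. Normalizing the neurons removes the rescaling symmetry, which would otherwise make the ratio of the learning rates ambiguous. The loss and the Stackelberg objective are
$$f(M,w)=\tfrac12\mathbb E\Big(\sum_i w_i\phi(m_i\cdot x)-h^\star(x)\Big)^2,\qquad \Phi(M)=\min_{w\in\mathcal W}f(M,w).$$

### 2.2 Non-Uniform Learning Rates

With $\nabla_M$ the spherical gradient, we study
$$\begin{aligned}M_{k+1}&=\operatorname{proj}_{\mathcal M}\big(M_k-\alpha_k\nabla_Mf(M_k,w_k)+\alpha_k\zeta_k^M\big),\\ w_{k+1}&=\operatorname{proj}_{\mathcal W}\big(w_k-\beta_k\nabla_wf(M_k,w_k)+\alpha_k\zeta_k^w\big).\end{aligned}\tag{1}$$
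Write $\theta_k=(M_k,w_k)$ and $f_k=f(\theta_k)$, and define the body's clock and the learning-rate ratio by
$$\tau_k=1+\sum_{t<k}\alpha_t,\qquad \kappa_k=\beta_k/\alpha_k .$$
The perturbations $\zeta_k=(\zeta_k^M,\zeta_k^w)$ are independent and uniform on the ball of radius $\varepsilon e^{-\tau_k}$. The amplitude $\varepsilon$ can be arbitrarily small. The perturbation serves only to exclude exceptional runs, such as exactly symmetric ones.

## 3. A Threshold for the Learning-Rate Ratio

Both assumptions below hold throughout.

**Assumption 3.1.** Either **(A)** $\phi(t)=|t|/2$ and the $v_j$ are pairwise non-parallel, or **(R)** $\phi(t)=\max(t,0)$ and $r=1$.

Case (A) is the model of Zhou et al. Since $|t|/2=\max(t,0)-t/2$, it is also the loss of a ReLU student with an optimally fitted linear skip connection. Case (R) is the model of Xu and Du with a trained head.

**Assumption 3.2.** We have $f_0\le\mathbb E(h^\star)^2$ and $\alpha_k,\beta_k,\varepsilon\le\bar\beta$. Here $\bar\beta\le1/(4n)$ is a small constant depending only on $n$ and the $c_j$.

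**Theorem 3.3 (Pruning at the threshold).** Let $\varepsilon>0$, $\alpha_k=\alpha_0(k+1)^{-a}$ and $\beta_k=\beta_0(k+1)^{-b}$, where
$$0\le b<1,\qquad 3a=2+b,\qquad B:=(1-a)^2\beta_0/\alpha_0^3\ \ge\ \max_jc_j^6 .$$
For every $\theta_0$, almost surely on the event $\{f_k\to0\}$, the following hold.

1. The iterates converge. For each $j$, exactly one neuron tends to $v_j$ (up to sign in case (A)), and its weight tends to $c_j$. All other weights tend to zero.
2. $f_k\le C\exp(-ck^{(1-b)/3})$, where $c,C\in(0,\infty)$ depend on the run.

For these schedules $\kappa_k/\tau_k^2\to B$. The next theorem shows that the exponent $2$ cannot be lowered. Call $\theta_0$ *slow* if, for all sufficiently small $\varepsilon\ge0$, every run from $\theta_0$ satisfies $f_k\asymp\tau_k^{-3}$ for large $k$.

**Theorem 3.4 (Failure below the threshold).** Let $n>r$. Consider any step sizes with $\tau_k\to\infty$ and $c\le\kappa_k\le C\tau_k^{2-\vartheta}$ for some $c,C,\vartheta>0$.

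1. The slow points contain a nonempty open set.
2. In case (R), let $w_0=0$ and let $M_0$ be uniform on $\mathcal M$. Then $\theta_0$ is slow with probability tending to one as $d\to\infty$.

Since $\tau_k\le k+1$, slow runs have $f_k\gtrsim k^{-3}$. Theorem 3.4 covers every fixed ratio, however large. It also covers all polynomial schedules with $b\le a$ and $3a<2+b$, including the exponents $(3/5,2/5)$ of Zeng et al.

The event in Theorem 3.3 occurs as soon as the loss falls below a width-independent level.

**Lemma 3.5.** Suppose $\tau_k\to\infty$ and $\inf_k\kappa_k>0$. Then $f_k$ converges, and $\lim f_k\le f_t+C\varepsilon$ for every $t$. There is $f_\ast>0$, depending only on the teacher, such that $\lim f_k<f_\ast$ implies $\lim f_k=0$. In case (R) one can take $f_\ast=\frac12\mathbb E(h^\star)^2$.

## 4. What Enables Pruning

A scaling argument explains the threshold. Duplicates approach their teacher at distance $1/\tau$, with loss $\tau^{-3}$. The gradient that moves weight between them also has size $\tau^{-3}$. The head can therefore redistribute weight only if $\sum_k\beta_k\tau_k^{-3}$ diverges, and among power laws this first happens at $\kappa\asymp\tau^2$. It remains to understand why the redistribution always selects a single neuron.

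**The collapse model.** Fix a teacher neuron $j$. Write its students as $m_i\approx v_j+y_i/\tau$ and the input as $x=(t/\tau)v_j+\xi$, with $y_i,\xi\in v_j^\perp$. Let $\langle\cdot,\cdot\rangle_0$ be the $L^2$ inner product for standard Gaussian $\xi$ and the measure $dt/\sqrt{2\pi}$. Define
$$\psi^0(y)(\xi,t)=|t+y\cdot\xi|\,\mathbf 1\{t(t+y\cdot\xi)<0\}.$$
This map is $C^1$ into $L^2$, and $\|\psi^0(y)\|_0^2=2|y|^3/(3\pi)$.

Call $(y_i,w_i)_i$ *feasible* if $w\ge0$, $\sum w_i=c_j$ and $\sum w_iy_i=0$. At a feasible point set
$$R^0=\sum_iw_i\psi^0(y_i)=\sum_iw_i\phi(t+y_i\cdot\xi)-c_j\phi(t),\qquad \Gamma(y)=\langle R^0,\psi^0(y)\rangle_0 .$$
The function $\Gamma$ is $C^2$, with $\nabla^2\Gamma(y)=(2\pi)^{-1/2}\mathbb E[R^0(\xi,-y\cdot\xi)\xi\xi^\top]$. Because $|t|^3/12$ is a fundamental solution of $\partial_t^4$,
$$\mathcal E:=\tfrac12\|R^0\|_0^2=\frac1{12\pi}\Big(\sum_{i,l}w_iw_l|y_i-y_l|^3-2c_j\sum_iw_i|y_i|^3\Big).$$

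At the threshold, the rescaled dynamics descends $H=\mathcal E-\frac12\sum|y_i|^2$ on the feasible set. A feasible point is *critical* if there is an affine function $\ell$ such that $U=\Gamma+\ell$ satisfies
$$\min\{U(y_i),w_i\}=0,\qquad w_i\nabla U(y_i)=y_i\qquad\text{for all }i.\tag{2}$$
The second variation of the loss at a critical point is
$$Q(\delta)=\Big\|\sum_i\delta w_i\psi^0(y_i)+w_iD\psi^0(y_i)\delta y_i\Big\|_0^2+\sum_i\Big(2\delta w_i\nabla U(y_i)\cdot\delta y_i+w_i\nabla^2\Gamma(y_i)[\delta y_i,\delta y_i]\Big).$$

**Lemma 4.1 (Instability of shared features).** Every critical point is of one of two kinds.

- *Trivial:* all $y_i=0$, and $Q=0$.
- *Nontrivial:* all $w_i>0$, and $\sum|y_i|^2=3\mathcal E\ge\pi^2/c_j^4$. Moreover, whenever $(\delta y_i,\delta w_i)=q_i(-y_i,w_i)$ with $\sum q_iw_i=0$,
$$Q(\delta)\le-4\mathcal E\,|\delta w|^2/c_j^2 .$$

The unstable motion makes one neuron heavier and closer to the teacher while another becomes lighter and more distant. It requires both layers to move: for $\delta w=0$ we have $Q\ge0$.

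## 5. Applications

### 5.1 A Single ReLU Neuron

**Corollary 5.1.** In case (R), let $w_0=0$, $\beta_k=\beta_0$ and $\alpha_k=\alpha_0(k+1)^{-2/3}$, with $9c_1^6\alpha_0^3\le\beta_0$. For every $n$ and $d$, every $M_0\ne(-v_1,\dots,-v_1)$, and all sufficiently small $\varepsilon>0$, almost surely one neuron survives and $f_k\le C\exp(-ck^{1/3})$.

*Proof.* We have $f_0=f_\ast$, and the first unperturbed step strictly decreases the loss. Apply Lemma 3.5 and Theorem 3.3. ∎

Together with Theorem 3.4(2), this is a super-polynomial separation between two runs that differ only in their learning rates.

### 5.2 General Teachers

**Corollary 5.2.** In case (A), with the schedule of Theorem 3.3, both conclusions of that theorem hold almost surely if either

- $f_0<f_\ast$ and $\varepsilon>0$ is small enough, or
- $\Phi(M_0)<f_\ast$ and $\alpha_0,\varepsilon>0$ are small enough.

For uniform $M_0$, the probability that $\Phi(M_0)<f_\ast$ tends to one as $n\to\infty$.

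*Proof.* The first case follows from Lemma 3.5. For the second, when $\alpha_0=0$ the head performs projected gradient descent on a convex quadratic, so $f_k\to\Phi(M_0)$. By continuity, for small $\alpha_0$ and $\varepsilon$ some fixed iterate has loss below $f_\ast$ by a fixed margin. Finally, $\Phi(M_0)$ is small once every $v_j$ has a nearby student. ∎

## 6. Concluding Remarks & Future Directions

Decaying the body's learning rate can speed up training, and a diverging ratio of learning rates achieves something that no fixed ratio guarantees.

The results have limits. We do not bound the run-dependent constants in Theorem 3.3, and the width needed for random initialization in Corollary 5.2 may be exponential in $d$. We do not treat schedules with $3a>2+b$, signed heads, sampling noise, or multi-neuron ReLU teachers without a skip connection. Sampling noise is the most important of these, since it would turn our separation into one of sample complexity.

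---

# Supplementary Material

## A. Frequently Used Notation and Intermediate Results

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Gaussian $L^2$, and $|\cdot|$ for Euclidean norms. The index $k$ is often omitted. Put
$$\eta=\alpha/\tau,\quad \nu=\varepsilon\alpha e^{-\tau},\quad \phi_m(x)=\phi(m\cdot x),\quad R=\sum_i w_i\phi_{m_i}-h^\star,\quad g(m)=\langle R,\phi_m\rangle .$$
The function $g$ is $1$-homogeneous and $C^2$ away from $0$. For unit $m$,
$$\nabla g(m)=\mathbb E[R\,\phi'(m\cdot x)x],\qquad \nabla^2g(m)=(2\pi)^{-1/2}\,\mathbb E_{x\sim\mathcal N(0,I-mm^\top)}[R\,xx^\top].\tag{3}$$
The spherical gradient and the projected head gradient are
$$p_i=w_i\big(\nabla g(m_i)-g(m_i)m_i\big),\qquad G_i=\min\{g(m_i),w_i/\beta\}.$$

Since $w\ge0$, a bound on $f$ bounds $\sum w_i$. By (3), $\nabla f$ is Lipschitz on sublevel sets, with a constant independent of $d$. The descent lemma gives
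$$f_{k+1}\le f_k-\alpha(1-C\alpha)|p|^2-\tfrac12\beta|G|^2+C\nu,\qquad \sum_k\nu_k\lesssim\varepsilon .\tag{4}$$

For unit $v,m$ define
$$\psi_v(m)=\phi_m-\phi'(v\cdot x)\,m\cdot x=|m\cdot x|\,\mathbf 1\{(m\cdot x)(v\cdot x)<0\}\ge0 .$$
With $\gamma=|m-v|$, this function is supported on the slab $\{|v\cdot x|\le\gamma|x|\}$ and is bounded there by $\gamma|x|$. Also $\|\psi_v(m)\|^2\asymp\gamma^3$ and $\mathbb E[|x|\psi_v(m)]\lesssim\gamma^2$.

Let $\mathcal V=\{\pm v_j\}$ in case (A) and $\mathcal V=\{v_1\}$ in case (R). In case (A) we change the signs of neurons freely. A *grouping* consists of disjoint index sets $I_1,\dots,I_r$, called clusters, with union $I$ and complement $J$. For $i\in I_j$ put $e_i=m_i-v_j$, and let $P_j$ be the projection onto $v_j^\perp$. Define
$$X=\sum_I|e_i|^2,\qquad u_j=\sum_{I_j}w_im_i-c_jv_j,\qquad s=\sum_j|u_j|+\sum_Jw_i .$$
Then $R=S+\Psi$, where
$$S=\sum_j\phi'(v_j\cdot x)\,u_j\cdot x+\sum_Jw_i\phi_{m_i},\qquad \Psi=\sum_j\sum_{I_j}w_i\psi_{v_j}(m_i)\ge0 .$$
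A heaviest neuron of $I_j$ is called its *pivot*. Its weight is at least $c_j/(2n)$ when $s$ is small.

**Lemma A.1.** Let $f$ be sufficiently small.

1. If every neuron is grouped with its nearest teacher, then $\sum w_i|e_i|^2+\sum|u_j|\lesssim\mathbb E|R|$ and $w_i|e_i|^{3/2}\lesssim\sqrt f$.
2. $f\lesssim|G|+f^{1/3}|p|$.
3. Take a grouping with $X$ small and the neurons in $J$ bounded away from $\mathcal V$. Then
$$s\lesssim\min\{\sqrt f,\ \|S\|+X\},\qquad \|S\|\lesssim|p|+|G|+X,\qquad f\lesssim|p|^2+|G|^2+X^{3/2}.$$
If every cluster is a singleton, then $f\lesssim|p|^2+|G|^2$.
4. Near a minimizer whose weights are all positive, $X^{3/2}\lesssim f\lesssim(|p|+|G|)^{3/2}$.

## B. Proof of Theorems

### B.1 Proof of Theorem 3.3

The proof rests on two propositions, both under the hypotheses of the theorem. Note that $\kappa\sim B\tau^2$, $\alpha\lesssim\tau^{-2}$, and $\kappa_{k+1}/\kappa_k=1+(2+o(1))\eta_k$.

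**Proposition B.1 (Self-similar limit).** On every run with $f_k\to0$, the body converges to some $M^\infty$. Let $I_j=\{i:m_i^\infty=v_j\}$. Then
$$f\lesssim\tau^{-3},\qquad |e_i|\lesssim\tau^{-1}\ \ (i\in I),\qquad w_i\lesssim\tau^{-3/2},\ \ |m_i-m_i^\infty|\lesssim\tau^{-2}\ \ (i\in J).\tag{5}$$
The rescaled state $z_k=(\tau P_jm_i,\ w_i)_{i\in I}$ converges, and its limit is critical in each cluster. Moreover $\sum_k\eta_kD_k<\infty$, where
$$D^2=\sum_I|\tau^2p_i-\tau e_i|^2+\sum_J|\tau^2p_i|^2+\tau^6|G|^2 .$$

For two runs, write $\Delta$ for differences and put $\hat\Delta_k=(\Delta M_k,\ \Delta w_k/\sqrt{\kappa_k})$.

**Proposition B.2 (Runs cannot merge quickly).** Suppose that, with positive probability, $f_k\to0$ and some $|I_j|\ge2$. Then for every $\lambda_0>0$ there are a sub-event $E$ of positive probability, an index $K$, a number $\lambda<\lambda_0$, and a unit direction $\delta^\circ$ in the coordinates $(P_jm_i,\ w_i/\sqrt{\kappa_K})_{i\in I}$, with the following properties.

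- On $E$ the grouping and the constants in (5) are fixed, and the weights moved by $\delta^\circ$ are positive at step $K$.
- Suppose two runs in $E$ share all $\zeta_k$ with $k\ge K$, and at step $K$ differ only in $M_J$ and along $\delta^\circ$. Then $|\hat\Delta_k|\ge c\,\tau_k^{-\lambda}|\hat\Delta_K|$ for all $k\ge K$, with $c>0$ independent of the pair.

We first show that almost surely every cluster is a singleton. Suppose not, and apply Proposition B.2 with $\lambda_0=1/(nd+1)$.

Condition on all perturbations except $\zeta_{K-1}^M$ and the coordinates of $\zeta^w_{K-1}$ moved by $\delta^\circ$. The corresponding coordinates of $\theta_K$ then have a density on the region where those weights are positive. By Fubini's theorem, there is a slice parameterized by $M_J$ and the coordinate along $\delta^\circ$ in which a set of positive measure is attained by runs in $E$ that share their later perturbations.

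The slice has dimension $q+1$, where $q=|J|(d-1)<nd$. For small $\gamma$, this set therefore contains at least $c\gamma^{-(q+1)}$ points at mutual distance at least $\gamma$.

Put $\gamma'=\gamma^{1+1/(nd)}$. The possible limits $M_J^\infty$ can be covered by $O(\gamma'^{-q})=o(\gamma^{-(q+1)})$ sets of diameter $\gamma'$. So two of these runs have $|\Delta M^\infty|\le\gamma'$, and (5) gives $|\hat\Delta_k|\lesssim\gamma'+1/\tau_k$. Choosing $\tau_k\asymp1/\gamma'$, Proposition B.2 yields $\gamma\,\gamma'^{\lambda}\lesssim\gamma'$. This is false as $\gamma\to0$, because $\lambda<1/(nd+1)$.

Hence every cluster is almost surely a singleton, and $s\to0$ gives conclusion 1. By Lemma A.1(3) and (4), eventually $f_{k+1}\le(1-c\alpha_k)f_k+C\nu_k$. Thus $f_k\lesssim e^{-c'\tau_k}$, and $\tau_k\asymp k^{(1-b)/3}$. ∎

### B.2 Proof of Theorem 3.4

Fix a minimizer $\theta^\ast$ with all weights positive. Let $\mathcal N_0$ be a small neighborhood of it on which Lemma A.1(3,4) hold with $J=\emptyset$.

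**A trapping region.** *There is $C_1$ such that, for every $A$, some neighborhood $\mathcal N$ of $\theta^\ast$ has the following property. Suppose*
$$\theta_K\in\mathcal N,\qquad \tau_K^3f_K<A,\qquad X_K>C_1f_K .\tag{6}$$
*Then for small $\varepsilon$, locally uniformly in $\theta_K$, the run converges to a minimizer with positive weights, with $f\asymp\tau^{-3}$ and $X\asymp\tau^{-2}$.*

While the run is in $\mathcal N_0$, we have $f_{k+1}\le f_k-c\alpha f_k^{4/3}+C\nu$. So $\tau^3f$ decreases whenever it exceeds a constant, and $f_k\lesssim\min\{\tau_k^{-3},\ f_K+\varepsilon\}$ with a constant depending on $A$.

On the block $2^l\le\tau<2^{l+1}$ we have $\sum(\alpha+\beta)\lesssim2^{l(3-\vartheta)}$. By (4) and Cauchy–Schwarz, the path length on this block is at most a constant times
$$2^{l(3-\vartheta)/2}\big(\min\{2^{-3l},f_K+\varepsilon\}+\varepsilon e^{-2^l}\big)^{1/2}.$$
The sum over $l$ tends to zero with $f_K+\varepsilon$. So for small $\mathcal N$ and $\varepsilon$, the run stays in $\mathcal N_0$ and converges.

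For the lower bound, note that in $\mathcal N_0$ we have $\sum_{I_j}w_ie_i=O(\sqrt f+X)$ and $|\nabla g|\lesssim\sqrt f$. By (3), also $|\nabla g(m_i)-\nabla g(v_j)|\lesssim\sqrt X(\sqrt f+\sqrt X)$. Since $X^{3/2}\lesssim f$, these give $|\sum e_i\cdot p_i|\lesssim f$. With Lemma A.1(3), we obtain
$$X_{k+1}\ge X-C\alpha f-C\nu,\qquad f_{k+1}\le(1-c\alpha)f+C\alpha X^{3/2}+C\nu .\tag{7}$$

Take $C_1=2C/c$ and $Y=X-C_1f$. When $Y\ge0$ we have $X^{3/2}\lesssim Y^{3/2}+f^{3/2}$, and the last term is absorbed because $f$ is small. Hence $Y_{k+1}\ge Y_k-C'\alpha Y_k^{3/2}-C'\nu$. Since $Y_K>0$, induction gives $Y_k\ge c'\tau_k^{-2}$ for sufficiently small $c'$ and then sufficiently small $\varepsilon$. Therefore $f\gtrsim X^{3/2}\gtrsim\tau^{-3}$, which proves the claim.

**Part 1.** Since $n>r$, we can choose $\theta^\ast$ with two neurons at one teacher. Displace them by an amount $\gamma$ with zero weighted mean. Then $X\asymp\gamma^2$ and $f\asymp\gamma^3$, so the open conditions (6) hold with $K=0$.

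**Part 2.** First take $\varepsilon=0$, $d=n+1$, and $v_1,m_1,\dots,m_n$ orthonormal. By symmetry the weights remain equal. Lemma 3.5 gives $f_k\to0$. By Lemma A.1(1), $\theta_k$ tends to the minimizer with all weights $c_1/n$, and as above $\tau^3f$ is bounded.

The neurons $m_1$ and $m_2$ are updated by the same map. By (3), this map differs from the identity by a map with Lipschitz constant at most $1/2$, and this constant is $o(\alpha_k)$ as $k\to\infty$. Hence $X_k\ge\frac12|m_1-m_2|^2\ge e^{-o(\tau_k)}$.

If $X\le C_1f$ held for all large $k$, then (7) would give $X\lesssim e^{-c\tau}$, a contradiction. So (6) holds at some step $K$. By continuity, it also holds for all nearby initializations.

In dimension $d>n$, an unperturbed run stays in the span of $v_1,m_1,\dots,m_n$ and is determined up to isometry by their Gram matrix. That matrix tends to the identity in probability. So with probability tending to one, the unperturbed run converges to a minimizer with positive weights, with $f\lesssim\tau^{-3}$ and $X/f\to\infty$. It then satisfies (6) in $\mathbb R^d$ at a late step, and so does every run with small enough $\varepsilon$. ∎

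## C. Proof of Propositions

### C.1 Proof of Proposition B.1

Constants may depend on the run, and $k$ is large.

**Step 1: a priori bounds.** By (4) and Lemma A.1(2),
$$f_{k+1}\le f-c\eta f\min\{\tau^3f,\ (\tau^3f)^{1/3}\}+C\nu .$$
Since $\tau_{k+1}=(1+\eta)\tau$, the quantity $\tau^3f$ decreases whenever it is large. Thus $f\lesssim\tau^{-3}$.

By (4) and Cauchy–Schwarz, the body travels $O(2^{-l})$ on the block $2^l\le\tau<2^{l+1}$. So it converges, with $|M-M^\infty|\lesssim1/\tau$. Lemma A.1(3) gives $s\lesssim\tau^{-3/2}$. For $i\in J$ this implies $|p_i|\lesssim\tau^{-3}$, and (5) follows. The same lemma and (3) give, on the sphere,
$$\|S\|\lesssim\tau^{-2}(1+D),\qquad |\nabla g|\lesssim\min\{\tau^{-3/2},\ \tau^{-2}(1+D)\},\qquad |\nabla^2g|\lesssim\tau^{-1}.\tag{8}$$

**Step 2: local expansion.** Since $|u_j|\lesssim\tau^{-3/2}$, changing the pivots by $O(\tau^{-1/2})$ turns $z_k$ into a feasible point $\tilde z_k$. Let $\mathcal E_j,\Gamma_j,H_j$ be computed at $\tilde z_k$. Put
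$$U_j(y)=\Gamma_j(y)+\tau^3g(v_j)+\tau^2\nabla g(v_j)\cdot y .$$

Let $m$ be a unit vector near $v_j$ with $y=\tau P_jm$ bounded. Under the substitution $x=(t/\tau)v_j+\xi$,
$$\tau\psi_{v_j}(m)=(v_j\cdot m)\,\psi^0\big(y/(v_j\cdot m)\big),\qquad v_j\cdot m=1-O(\tau^{-2}).$$
The Gaussian measure becomes $\tau^{-1}e^{-t^2/2\tau^2}$ times the measure defining $\langle\cdot,\cdot\rangle_0$. We also have $|S|\lesssim\tau^{-3/2}|x|$. Slabs of width $O(1/\tau)$ around different teachers meet in measure $O(\tau^{-2})$, and such a slab meets a transversal hyperplane in relative measure $O(1/\tau)$.

Inserting these facts into $g(m)=m\cdot\nabla g(v_j)+\langle R,\psi_{v_j}(m)\rangle$ and (3) gives, each up to $O(\tau^{-1/2})$,
$$\tau^3g(m)\approx U_j(y),\qquad \tau^2P_j\nabla g(m)\approx\nabla U_j(y),\qquad \tau P_j\nabla^2g(m)P_j\approx\nabla^2\Gamma_j(y).\tag{9}$$
Expanding $\|S+\Psi\|^2$ and using (8) gives
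$$\tau^3f=\sum_j\mathcal E_j+O(\tau^{-1/2}+\tau^{-1}D^2).\tag{10}$$

At the coordinates of $\tilde z_k$ we thus have $\tau^2P_jp_i=w_i\nabla U_j(y_i)+O(\tau^{-1/2}(1+D))$. By the definition of $D$, the point $\tilde z_k$ satisfies (2) up to $O(D+\tau^{-1/2})$.

**Step 3: a Lyapunov function.** Let $F=\tau^3f-\frac12\tau^2X$, which is bounded. We have $X_{k+1}=X-2\alpha\sum_Ie_i\cdot p_i+O(\alpha^2|p|^2+\nu)$. Combining this with (4) and completing the square,
$$\begin{aligned}F_{k+1}-F_k\le{}&-\eta\Big(\sum_I|\tau^2p_i-\tau e_i|^2+\sum_J|\tau^2p_i|^2+\tfrac12\tau^4\kappa|G|^2\Big)\\&+\eta\tau^3\Big(3f-\sum_Ie_i\cdot p_i\Big)+O\big(\eta\tau^{-2}(1+D^2)\big).\end{aligned}$$
Feasibility and the cubic homogeneity of $\mathcal E_j$ give $\sum_{I_j}w_iy_i\cdot\nabla U_j(y_i)=3\mathcal E_j$. By Step 2, the middle term is therefore $O(\eta\tau^{-1/2}(1+D^2))$. Hence $F_{k+1}-F_k\le-c\eta D^2+C\eta\tau^{-1/2}$. So $F_k$ converges to some $F_\infty$, and
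$$\sum_{t\ge k}\eta_tD_t^2\lesssim F_k-F_\infty+C\tau_k^{-1/2}.\tag{11}$$

**Step 4: convergence.** The update (1) gives
$$|z_{k+1}-z_k|\lesssim\eta(D+\tau^{-1/2}).\tag{12}$$
By (11) and (12), $z$ moves by $o(1)$ while $\tau$ doubles, and each such window contains an index with $D=o(1)$. The limit set of $z_k$ is therefore compact, connected, and consists of critical points. By the gap in Lemma 4.1, each cluster is either trivial on the whole limit set or nontrivial on the whole limit set.

Consider indices with $D_k\le1$.

- In a trivial cluster, pair the second equation of (2) with $y$. This gives $|y|^2\lesssim|y|^3+|y|(D+\tau^{-1/2})$. Hence $|H_j|\lesssim(D+\tau^{-1/2})^2$.
- In a nontrivial cluster the weights are bounded below. There $H_j$ is a $C^1$ semialgebraic function of the non-pivot coordinates, with gradient $O(D+\tau^{-1/2})$. Such a function is constant on a compact connected set of critical points, with value $H_j^\ast$ say. Near that set, $|H_j-H_j^\ast|\lesssim|\nabla H_j|^{1+\vartheta}$ for some $\vartheta\in(0,1]$ (Kurdyka, 1998).

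By (10), $F_k=\sum_jH_j(\tilde z_k)+O(\tau^{-1/2})$ at these indices. Put $\tilde D=D+\tau^{-1/4}$ and $\Theta_k=\sum_{t\ge k}\eta_t\tilde D_t^2$. Then (11) gives $\Theta_k\lesssim\tilde D_k^{1+\vartheta}$, and this bound is trivial when $D_k>1$. Therefore
$$\eta_k\tilde D_k\lesssim(\Theta_k-\Theta_{k+1})\,\Theta_k^{-1/(1+\vartheta)},$$
which is summable. By (12), $z_k$ converges. ∎

### C.2 Proof of Proposition B.2

**Step 1: choice of the event.** In case (R), suppose the cluster is nontrivial and $m_i^\infty=-v_1$. Here $\langle\phi_m,\phi_{m'}\rangle\asymp|m+m'|^3$, so (5) gives $g(m_i)\ge c\tau^{-3}-C\tau^{-6}$. Thus $\beta g(m_i)\gtrsim\eta$, which is not summable and dominates the perturbation. So $w_i=0$ from some step on. Let $J'$ be $J$ with such neurons removed.

Consider the finite-dimensional space of functions
$$\tilde S=\sum_j\phi'(v_j\cdot x)\,\tilde u_j\cdot x+\sum_{J'}\tilde w_i\phi_{m_i^\infty},\qquad \tilde u_j\in\mathbb R^d,\ \tilde w_i\in\mathbb R .$$
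The jump of $\tilde S$ across $v_j^\perp$ determines $P_j\tilde u_j$. For a nontrivial cluster, no $m_i^\infty$ with $i\in J'$ is parallel to $v_j$, so the jump of the normal derivative determines $\tilde u_j\cdot v_j$. Equivalence of norms gives
$$\sup_x\frac{|\tilde S(x)|}{|x|}+\sum_j|P_j\tilde u_j|+\sum_{j\text{ nontrivial}}|\tilde u_j|\lesssim\|\tilde S\|.\tag{13}$$

By countable additivity and Egorov's theorem, we can pass to a sub-event of positive probability on which the signs, the index sets and the kinds of the clusters are fixed. We can also make all constants, limits and tail sums above uniform on it. Choose a point $(z^\ast,M^\ast)$ in the support of the law of $(z_\infty,M^\infty)$ on this event. Let $E$ be the part of the event where the limit lies in a small neighborhood of that point, and fix the pivots using $z^\ast$.

Below, $o(1)$ denotes a quantity that is uniformly small on $E$ for $k\ge K$, once the neighborhood is small and $K$ is large.

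**Step 2: the limiting quadratic form.** Consider vectors $\delta=(\delta y_i,\delta\hat w_i)_{i\in I}$ with $\delta y_i\in v_j^\perp$, and put $\delta w=\sqrt B\,\delta\hat w$. Let $T$ be the subspace defined at $z^\ast$ by
$$\sum_{I_j}(\delta w_iy_i+w_i\delta y_i)=0\ \text{ for all }j,\qquad \sum_{I_j}\delta w_i=0\ \text{ for nontrivial }j .$$
Let $\mathcal Q(\delta)=\sum_jQ_j(\delta y,\delta w)+|\delta\hat w|^2$, with $Q_j$ the form of Section 4 at $z^\ast$. Write $T=T_-\oplus T_+$, where $T_-$ is spanned by the eigenvectors of $\mathcal Q|_T$ with eigenvalue at most zero. Choose $0<\lambda<\min\{\lambda_0,1/2\}$ such that $\mathcal Q\ge2\lambda|\cdot|^2$ on $T_+$.

In trivial clusters, vectors of $T_-$ have $\delta\hat w=0$. So $T_-$ moves only weights that are bounded below, and the projection onto $\mathcal W$ does not act on those.

Moreover $T_-\ne\{0\}$. A trivial cluster with at least two neurons contributes any nonzero $\delta y$ with $\sum w_i\delta y_i=0$. A nontrivial cluster contributes the directions of Lemma 4.1, because $4\mathcal E_j/c_j^2\ge4\pi^2/(3c_j^6)>1/B$. Let $\delta^\circ$ be a unit vector in $T_-$.

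**Step 3: differences of two runs.** Mark the second run with primes. Put $\Delta\hat w=\Delta w/\sqrt\kappa$ and
$$N=|\hat\Delta|^2,\qquad \bar\Delta=(P_j\Delta m_i,\Delta\hat w_i)_{i\in I},\qquad \epsilon=D+D',$$
$$\delta S=\sum_j\phi'(v_j\cdot x)\,\Delta u_j\cdot x+\sum_{J'}\Delta w_i\phi_{m_i^\infty},\qquad \rho=\tau^{1/2}\|\delta S\| .$$
Write $\mathrm{Err}$ for any term bounded by $o(1)(N+\rho^2)+C\epsilon N$.

By (5), $\|R-R'-\delta S-\Delta\Psi\|\lesssim\tau^{-1}\sqrt N$. The function $\Delta\Psi$ is supported on slabs of width $O(1/\tau)$, where $|\Delta\Psi|\lesssim\sqrt N|x|$. With (13), we obtain
$$\begin{gathered}\tau\|R-R'\|^2=\rho^2+\tau\|\Delta\Psi\|^2+\mathrm{Err},\qquad \operatorname{dist}(\bar\Delta,T)=o(1)(\sqrt N+\rho),\\ |g(m_i)-g'(m_i')|\le\|\delta S\|+C\tau^{-1}\sqrt N,\qquad |\Delta p|\lesssim\|\delta S\|+\sqrt N .\end{gathered}\tag{14}$$

The substitution used for (9) converges in $C^1$ as a map into $L^2$. So $\tau\|\Delta\Psi\|^2$ equals the sum of the first terms of the $Q_j$ at $\bar\Delta$, up to $o(1)N$. The pivot's equation in (2) determines the slope of the affine part of $U_j$. Hence in (9) we may replace $\nabla U_j$ by its value for $z^\ast$ with error $o(1)+O(D)$, and $\nabla^2\Gamma_j$ with error $o(1)$.

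Three effects of the sphere are negligible.

- For $i\in I_j$, the component of $\Delta m_i$ along $v_j$ is $O(|\Delta m_i|/\tau)$.
- The radial terms $w_ig(m_i)m_i$ contribute $O(\tau^{-3/2}|\Delta m_i|^2)$ when their difference is paired with $\Delta m_i$. They contribute $O(\tau^{-3/2}|\Delta m_i|)$ when it is paired with a unit tangent vector at $m_i$.
- Before normalization, a neuron has squared norm $1+2\alpha\zeta_i\cdot m_i+\alpha^2|\zeta_i-p_i|^2$. By (14), normalization therefore changes $\Delta M_{k+1}$ by $o(1)\eta(\sqrt N+\rho)$.

**Step 4: three one-step estimates.** Let $\Lambda=\tau\sum_J\Delta w_i\,\nabla g(m_i)\cdot\Delta m_i$. By (8), $|\Lambda|\lesssim(1+\epsilon)N$.

*The total difference.* For the Euclidean gradient of $f$, Taylor's formula gives
$$\begin{aligned}\Delta\theta\cdot\Delta\nabla f=\|R-R'\|^2&+\sum_i\Delta w_i\,\big(\nabla g(m_i)+\nabla g'(m_i')\big)\cdot\Delta m_i\\&+\tfrac12\sum_i\big(w_i'\nabla^2g+w_i\nabla^2g'\big)[\Delta m_i,\Delta m_i],\end{aligned}$$
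with the Hessians evaluated between $m_i$ and $m_i'$. For $i\in J$ we have $w_i,w_i'\lesssim\tau^{-3/2}$ and $|\nabla g(m_i)-\nabla g'(m_i')|\lesssim\|R-R'\|+|\Delta m_i|$. By Step 3,
$$\tau\,\Delta\theta\cdot\Delta\nabla f=\rho^2+\sum_jQ_j(\bar\Delta)+2\Lambda+\mathrm{Err}.$$

The perturbations of the two runs cancel, and projection onto $\mathcal W$ is non-expansive. By (14), the terms quadratic in the step sizes add at most $2n\beta\eta\rho^2+\eta\,\mathrm{Err}$ to $N$, and $2n\beta\le1/2$. The growth of $\kappa$ subtracts $2\eta|\Delta\hat w|^2$, up to $\eta\,\mathrm{Err}$. Therefore
$$N_{k+1}\le N-\eta\big(2\mathcal Q(\bar\Delta)+2|\Delta\hat w_J|^2+4\Lambda+\rho^2\big)+\eta\,\mathrm{Err}.\tag{15}$$
In particular, $N_{k+1}\le(1+C\eta(1+\epsilon))N$.

*Neurons outside the clusters.* The same bounds for $i\in J$ give $\tau\sum_J\Delta m_i\cdot\Delta p_i=\Lambda+\mathrm{Err}$. Hence
$$|\Delta M_{J,k+1}|^2\ge|\Delta M_J|^2-2\eta\Lambda-\eta\,\mathrm{Err}.\tag{16}$$

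*The component along $T_-$.* Lift a unit vector $\delta\in T_-$ to $L_k\delta=(\delta m,\delta\hat w)$ at the first run, as follows. For non-pivots keep $\delta\hat w_i$, and let $\delta m_i$ be the projection of $\delta y_i$ onto $m_i^\perp$. With $\widetilde{\delta w}=\sqrt\kappa\,\delta\hat w$, choose each pivot's weight component and tangent component so that
$$\sum_{I_j}\big(\widetilde{\delta w}_i\,m_i+w_i\,\delta m_i\big)=0 .$$
Since $\delta\in T$, and $\delta\hat w=0$ in trivial clusters, $L_k\delta=\delta+o(1)$. The lift is a smooth function of $(z_k,1/\tau,\sqrt\kappa/\tau)$. By (12), $|L_{k+1}-L_k|\lesssim\eta(D+o(1))$.

The displayed constraint says that $(\delta m,\widetilde{\delta w})$ does not change $S$ to first order. Let $\dot\Psi$ be the first-order change of $\Psi$ in this direction. Then the pairing of this direction with $\Delta\nabla f$ equals
$$\langle R-R',\dot\Psi\rangle+\sum_I\Big[\widetilde{\delta w}_i\big(g'(m_i)-g'(m_i')\big)+\delta m_i\cdot\Big(\Delta w_i\nabla g'(m_i)+w_i'\big(\nabla g'(m_i)-\nabla g'(m_i')\big)\Big)\Big].$$
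The function $\dot\Psi$ is supported on the slabs and is $O(|x|)$ there. By (13), $\tau\langle\delta S,\dot\Psi\rangle=o(1)\rho$. By Step 3, the remaining terms, multiplied by $\tau$, give the bilinear form $\sum_jQ_j(\delta,\bar\Delta)$ up to $o(1)\sqrt N+O(\epsilon\sqrt N)$.

Define $\sigma_k\in T_-$ by $\sigma_k\cdot\delta=\hat\Delta_k\cdot L_k\delta$. Including the growth of $\kappa$ and the variation of $L_k$, we get
$$(\sigma_{k+1}-\sigma_k)\cdot\delta=-\eta\,\mathcal Q(\delta,\bar\Delta)+\eta\big[o(1)(\sqrt N+\rho)+O(\epsilon\sqrt N)\big].\tag{17}$$

**Step 5: an invariant cone.** Let $\bar\Delta_\pm$ be the orthogonal projections of $\bar\Delta$ onto $T_\pm$, so that $\sigma=\bar\Delta_-+o(1)\sqrt N$. Set
$$Z=2|\sigma|^2+2|\Delta M_J|^2-N .$$
By (14), $N-Z=2|\bar\Delta_+|^2+2|\Delta\hat w_J|^2+\mathrm{Err}$. When we combine (15)–(17), the terms $\Lambda$ cancel:
$$\begin{aligned}Z_{k+1}-Z_k&\ge\eta\big(-2\mathcal Q(\bar\Delta_-)+2\mathcal Q(\bar\Delta_+)+2|\Delta\hat w_J|^2+\rho^2-\mathrm{Err}\big)\\&\ge\eta\big(-2\lambda Z+\lambda N-C\epsilon N\big).\end{aligned}$$

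Let $\Theta_k=2C\sum_{t\ge k}\eta_t\epsilon_t$, which is $o(1)$ by Proposition B.1. Put $W_k=Z_k-\Theta_kN_k$. The last display and the bound $N_{k+1}\le(1+C\eta(1+\epsilon))N$ give $W_{k+1}\ge(1-2\lambda\eta_k)W_k$.

For the pairs in the proposition, $Z_K=(1-o(1))N_K$, so $W_K\ge N_K/2$. Since $W\lesssim N$, $\prod_{K\le t<k}(1+\eta_t)=\tau_k/\tau_K$ and $\sum\eta_t^2<\infty$, we conclude that $N_k\gtrsim\tau_k^{-2\lambda}N_K$. ∎

## D. Proof of Lemmas

### D.1 Proof of Lemma 3.5

The first two assertions follow from (4). That inequality also gives a subsequence along which $|p|+|G|\to0$. Its limit points have loss $\lim f_k$ and satisfy
$$g(m_i)\ge0,\qquad w_i\nabla g(m_i)=0\qquad\text{for all }i.$$
It suffices to show that such a point is a global minimizer whenever $f<f_\ast$.

**Case (A).** Zhou, Ge and Jin (2021, Theorem 3) consider the student $\sum_i|W_i|\,|W_i\cdot x|$ and the same teachers. They prove that below a loss threshold depending only on the teacher, the gradient norm is at least a positive constant times the loss, at every width. Our point gives a stationary point $W_i=\sqrt{w_i/2}\,m_i$ of their loss, so their threshold serves as $f_\ast$.

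**Case (R).** Write $v=v_1$. If $f<f_\ast$, some neuron $m$ has positive weight, so $\nabla g(m)=0$. Also $\sum w_ig(m_i)=0$, which gives $2f=-c_1g(v)$. It suffices to prove $g(v)\ge0$.

This is immediate if $m=v$. The case $m=-v$ cannot occur, since then $g(m)>0$. Otherwise work in the plane spanned by $v$ and $m$. Choose $q$ in this plane so that
$$A=\phi_v-\mathbf 1\{m\cdot x>0\}\,q\cdot x\qquad\text{satisfies}\qquad\mathbb E\big[A\,x\,\mathbf 1\{v\cdot x>0\}\big]=0 .$$
This is a positive definite linear system for $q$. We have $\langle R,A\rangle=g(v)$ and $\langle\phi_v,A\rangle=0$. So it is enough to show $\langle\phi_{m'},A\rangle\ge0$ for every $m'$.

On the half-circle $\{v\cdot x>0\}$, the function $A$ is orthogonal to linear functions, so it changes sign at least twice. It is positive where $m\cdot x<0$ and is linear where $m\cdot x>0$. Its sign pattern is therefore $+,-,+$, with the first change at the ray $x_0$ on which $m\cdot x_0=0$.

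Let $x_1$ be the end of the half-circle with $m\cdot x_1>0$. The sign pattern gives $q\cdot x_0>0$ and $q\cdot x_1\le0$. The region $\{v\cdot x<0<m\cdot x\}$ is the cone spanned by $x_1$ and $-x_0$. Hence $A\ge0$ on the whole half-plane $\{v\cdot x<0\}$.

Integrating out the radius and the coordinates orthogonal to the plane, $\langle\phi_{m'},A\rangle$ becomes the average of $A\,\mathcal C$ over the unit circle, where
$$\mathcal C(x)=\mathbb E\big[\varrho\,\phi(\varrho\,m'\cdot x+\mathsf g\,|x|)\big].$$
Here $\varrho$ is the planar Gaussian radius and $\mathsf g$ is an independent centered Gaussian. The map $(t_1,t_2)\mapsto\mathbb E\phi(t_1+\mathsf g t_2)$ is convex, and nondecreasing in $t_2\ge0$. So $\mathcal C$ is convex, nonnegative and $1$-homogeneous.

Let $\ell$ be the linear function that agrees with $\mathcal C$ on the two rays where $A$ changes sign. Then $A(\mathcal C-\ell)\ge0$ on $\{v\cdot x>0\}$, and $A\ell$ has mean zero there. On the other half-plane, $A\,\mathcal C\ge0$. Thus $\langle\phi_{m'},A\rangle\ge0$. ∎

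### D.2 Proof of Lemma 4.1

We have $\sum w_i\Gamma(y_i)=2\mathcal E$ and $\sum w_iU(y_i)=0$. Feasibility then gives $U(0)=\ell(0)=-2\mathcal E/c_j$. Pairing (2) with $y$ and using homogeneity gives $\sum|y_i|^2=3\mathcal E$.

If $\mathcal E=0$, then $y=0$, $\Gamma=0$ and $\nabla U=0$, so $Q=0$.

Suppose $\mathcal E>0$. Since $U(y_i)\ge0>U(0)$, no $y_i$ vanishes. By (2), every $w_i>0$ and $U(y_i)=0$. Also
$$\mathcal E\le\tfrac12c_j^2\max_i\|\psi^0(y_i)\|_0^2\le c_j^2(3\mathcal E)^{3/2}/(3\pi),$$
which rearranges to $3\mathcal E\ge\pi^2/c_j^4$.

Define
$$\chi(y)=D\psi^0(y)y-\psi^0(y)=|t|\,\mathbf 1\{t(t+y\cdot\xi)<0\}\ge0,\qquad \bar\chi=\sum_iw_i\chi(y_i),$$
$$\Omega(y)=\langle R^0,\chi(y)\rangle_0=y\cdot\nabla\Gamma(y)-\Gamma(y).$$
Dilating $y$ and all the $y_i$ by a common factor multiplies $\Omega(y)$ by the cube of that factor. The derivative of $R^0$ under this dilation is $R^0+\bar\chi$, and $y\cdot\nabla\Omega=\nabla^2\Gamma[y,y]$. Differentiating at factor one gives
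$$\nabla^2\Gamma(y)[y,y]+\langle\bar\chi,\chi(y)\rangle_0=2\Omega(y).\tag{18}$$
Since $U(y_i)=0$, we also have $y_i\cdot\nabla U(y_i)=\Omega(y_i)+2\mathcal E/c_j$.

For the stated direction, the first term of $Q$ is $\|\sum w_iq_i\chi(y_i)\|_0^2$. Because $\chi\ge0$, pointwise Cauchy–Schwarz bounds it by $\sum w_iq_i^2\langle\bar\chi,\chi(y_i)\rangle_0$. By (18),
$$Q(\delta)\le\sum_iw_iq_i^2\Big(2\Omega(y_i)-2y_i\cdot\nabla U(y_i)\Big)=-\frac{4\mathcal E}{c_j}\sum_iw_iq_i^2\le-\frac{4\mathcal E}{c_j^2}|\delta w|^2 .\qquad∎$$

### D.3 Proof of Lemma A.1

**Part 1.** In case (A), the cosine transform is a bijection of smooth even functions on the sphere (Schneider, 2014, Section 3.5). So every smooth even $\chi$ equals $m\mapsto\langle\Xi,\phi_m\rangle$ for a bounded function $\Xi$. It follows that
$$\Big|\sum w_i\chi(m_i)-\sum c_j\chi(v_j)\Big|\lesssim\mathbb E|R| .$$
Taking $\chi\asymp\operatorname{dist}(\cdot,\mathcal V)^2$ bounds $\sum w_i|e_i|^2$. Taking $\chi$ linear near $v_j$ and zero near the other teachers then bounds $u_j$.

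In case (R), $\mathbb ER$ and $\mathbb E[Rx/|x|]$ are nonzero multiples of $\sum w_i-c_1$ and $u_1$. Moreover $\sum w_i|e_i|^2=2(\sum w_i-c_1)-2v_1\cdot u_1$.

In both cases $\|\Psi\|\le\|R\|+\|S\|\lesssim\sqrt f$. The terms of $\Psi$ are nonnegative, so $w_i|e_i|^{3/2}\lesssim\sqrt f$.

**Parts 2 and 4.** Use the grouping of Part 1. For $i\in I_j$,
$$g(v_j)=v_j\cdot\nabla g(m_i)+\langle R,\psi_{m_i}(v_j)\rangle .$$
Since $R\ge S$ and $\psi_{m_i}(v_j)\ge0$, the last term is at least $-C\sqrt f\,|e_i|^2$. If $w_i$ is bounded below, then $|e_i|\lesssim f^{1/3}$, and so
$$g(v_j)\ge(v_j\cdot m_i)\,g(m_i)-Cf^{1/3}|p|-Cf^{7/6}.$$

Average this inequality with a probability vector $\pi$ on such neurons of $I_j$, and put $w_i^\ast=c_j\pi_i(v_j\cdot m_i)\ge0$. Since $2f=\sum w_ig(m_i)-\sum c_jg(v_j)$,
$$f\le\sum_i(w_i-w_i^\ast)\,g(m_i)+Cf^{1/3}|p| .$$
For each $i$, either $g(m_i)=G_i$, or $g(m_i)\ge0$ and $w_i=\beta G_i$. The sum is therefore at most $|G|\,(|w-w^\ast|+C\sqrt f)$.

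Placing $\pi$ on the pivots proves Part 2. Near a minimizer with positive weights, take $\pi_i$ proportional to $w_i$. Part 1 then gives $|w-w^\ast|\lesssim\sqrt f$ and $X^{3/2}\lesssim f$, which proves Part 4.

**Part 3.** Part 1 gives $s\lesssim\mathbb E|R|$, and $\mathbb E|R|\lesssim\min\{\sqrt f,\ \|S\|+X\}$. Next,
$$\|S\|^2=\sum_j\nabla g(v_j)\cdot u_j+\sum_Jw_ig(m_i)-\langle\Psi,S\rangle .$$
We bound the three terms in turn.

- By (3), $|\nabla^2g|\lesssim s+\sqrt X$. Comparing with the pivot gives $|\nabla g(v_j)|\lesssim|p|+|G|+\sqrt X\,s+X$.
- For $i\in J$, $w_ig(m_i)\le|G_i|\,(w_i+\beta|g(m_i)|)\lesssim|G|(s+X)$.
- Finally, $|\langle\Psi,S\rangle|\lesssim Xs$.

Thus $\|S\|^2\lesssim(\|S\|+X)(|p|+|G|+X)+\sqrt X(\|S\|+X)^2$. For small $X$ this gives $\|S\|\lesssim|p|+|G|+X$. The bound on $f$ follows from $\|\Psi\|^2\lesssim X^{3/2}$.

If every cluster is a singleton, then $\sqrt X\lesssim s$. Hence $s\lesssim|p|+|G|+s^2$, and $f\lesssim s^2\lesssim|p|^2+|G|^2$. ∎
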